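# Sharp Hardness of Landmark Placement in the Nyström Method for Smooth Kernels in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract—** The clustered Nyström method and sparse Gaussian process regression both allow their $m$ landmark points to lie anywhere in the input space. We determine how well such landmarks can be chosen in polynomial time when the dimension is part of the input. For the Gaussian kernel, it is NP-hard to approximate the smallest Nyström error within a factor $m-m^{1/2+\varepsilon}$, for any fixed $\varepsilon>0$, in the trace, Frobenius or spectral norm. This remains true when some $m$ landmarks are promised to match the best rank-$m$ approximation up to a factor $1+o(1)$. The result also holds for inhomogeneous polynomial kernels of degree at least two, inverse multiquadrics, and Matérn kernels of smoothness greater than two. In the trace norm the factor is asymptotically exact, since volume sampling attains $m+1$. For the Gaussian kernel with $t=\Theta(m^\kappa)$ additional landmarks, where $0<\kappa<1$ is rational, we determine the trace-norm threshold up to a factor $4+o(1)$. The hard data sets consist of tight clusters and have polynomially conditioned kernel matrices.

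**Index Terms—** Hardness of approximation, inducing points, kernel matrix, landmark selection, low-rank approximation, Nyström method.

## I. Introduction

The accuracy of the Nyström method [2] depends on its landmark points. Let $K$ be the kernel matrix of samples $x_1,\dots,x_n\in\mathbb R^d$, and let $\mathcal Z=\{z_1,\dots,z_m\}\subset\mathbb R^d$. With $E_{ij}=k(x_i,z_j)$ and $W_{ij}=k(z_i,z_j)$, the approximation leaves the residual

$$R_{\mathcal Z}=K-EW^{+}E^\top . \tag{1}$$

We measure it in the spectral, Frobenius or trace norm, $\|\cdot\|_2\le\|\cdot\|_F\le\|\cdot\|_*$. The *landmark placement problem* is to minimize $\|R_{\mathcal Z}\|$ over all sets of $m$ points of $\mathbb R^d$. The infimum is at least $\|K-K_m\|$, where $K_m$ is the best rank-$m$ approximation of $K$.

Zhang and Kwok [1] bounded $\|R_{\mathcal Z}\|_F$ in terms of the quantization error of the landmarks, and therefore placed them at $k$-means centers. In experiments these centers often come much closer to $K_m$ than sampled landmarks do [1], [3]. Moreover, the quantization error can be minimized within a constant factor in polynomial time [8]. This suggests the question behind their method: when excellent landmarks exist off the sample set, can an efficient rule find comparably good ones?

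The benchmark is a guarantee that uses sample points only. For every $t\ge0$ with $m+t\le n$, polynomially many arithmetic operations on $K$ suffice to select $m+t$ samples with

$$\|R_{\mathcal Z}\|_*\le\frac{m+t+1}{t+1}\,\|K-K_m\|_* . \tag{2}$$

This is derandomized volume sampling [6], [7]. With exactly $m$ landmarks the factor is $m+1$. We show that, in the worst case, neither the geometry of the kernel nor the freedom to leave the sample set improves even its leading constant.

Call a kernel *admissible* if it is a polynomial kernel $(x^\top y+\gamma)^p$ with $\gamma>0$ and integer $p\ge2$, or if

$$k(x,y)=\int_0^\infty e^{-\xi\|x-y\|^2}\,d\mu(\xi),\qquad \int_0^\infty \xi^{2+\delta}\,d\mu(\xi)<\infty, \tag{3}$$

for a nonzero finite measure $\mu$ on $(0,\infty)$ and some $0<\delta\le1$. The form (3) covers Gaussian kernels, inverse multiquadrics, and Matérn kernels of smoothness greater than two. Throughout, the kernel is fixed and the dimension is part of the input.

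**Theorem 1:** Fix an admissible kernel and $0<\varepsilon<1/2$. Consider sets of $m+1$ samples whose coordinates are rationals of $O(\log m)$ bits and whose kernel matrix has smallest eigenvalue $\lambda\ge m^{-O(1)}$. Thus $\|K-K_m\|=\lambda$ in all three norms. It is NP-hard to distinguish the following cases.

a) Some $m$ landmarks satisfy $\|R_{\mathcal Z}\|_*\le(1+m^{-1/2+\varepsilon})\lambda$.

b) Every set of at most $m$ landmarks in $\mathbb R^d$ satisfies $\|R_{\mathcal Z}\|_2\ge(m-m^{1/2+\varepsilon})\lambda$.

Unless P = NP, no polynomial-time algorithm always returns $m$ landmarks within a factor $m-m^{1/2+\varepsilon}$ of the optimum in any of the three norms, even under the promise a).

Theorem 1 and (2) show that the approximation threshold in the trace norm is $(1+o(1))m$. The choice $n=m+1$ is not essential. Repeating every sample equally often rescales the nonzero eigenvalues of $K$ and $R_{\mathcal Z}$ by the same factor, so the gap persists when $n$ is any larger power of $m$. For the linear kernel, by contrast, the principal directions are optimal landmarks.

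The dependence on $t$ in (2) is also necessary.

**Theorem 2:** Fix a Gaussian kernel, a rational $0<\kappa<1$, and $\varepsilon>0$. Given a sample set and integers $m$ and $t=\Theta(m^\kappa)$, it is NP-hard to distinguish the following cases, each of which holds in all three norms.

a) Some $m$ landmarks satisfy $\|R_{\mathcal Z}\|\le(1+\varepsilon)\|K-K_m\|$.

b) Every set of at most $m+t$ landmarks satisfies $\|R_{\mathcal Z}\|\ge(1-\varepsilon)\dfrac{m}{4t}\|K-K_m\|$.

Section II discusses earlier work. Section III proves Theorem 1. Section IV proves Theorem 2 and derives the hardness of optimizing inducing points in Gaussian process (GP) regression. Section V concludes.

## II. Related Works

### A. Freely Placed Landmarks

Besides cluster centers [1], landmarks off the sample set are obtained by continuous optimization. The objectives include the marginal likelihood [4], a variational bound [5], and the alignment with a leading eigenspace [10]. We know of no earlier hardness-of-approximation result for minimizing (1) over freely placed landmarks.

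### B. Landmarks Chosen From the Samples

Restricting the landmarks to the samples gives column subset selection for $K^{1/2}$. For general matrices, the factor $m+1$ relative to $K_m$ cannot be improved [6]. That example has no good column subset at all, so it does not address the difficulty of finding one. Better factors hold under spectral decay [11]. Cheaper adaptive rules include kernel $k$-means++ [9] and randomly pivoted Cholesky [12].

### C. Computational Hardness

Column subset selection is NP-complete [14], and it has no polynomial-time approximation scheme under the unique games conjecture [13]. These results concern arbitrary matrices and a finite list of candidates. Here the matrix comes from a fixed kernel and the candidates form a continuum.

We reduce from CLIQUE [20], and we borrow three ideas. Encoding a combinatorial problem in the rank-one elements of a linear space is familiar from the hardness of tensor problems [15], [16]. Smooth kernels behave like polynomials on small sets, which is known as the flat limit [18], [19]. Finally, we use the closure of a finite set under equations of bounded degree, as studied in [22]. One obstacle is also shared with tensor approximation [17]: colliding landmarks can span directions that are far from each of their feature vectors. Our lower bounds allow this and make no assumption on the conditioning of $W$.

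## III. Hardness of Landmark Placement

After an observation in Section III-A, we encode a graph in a subset of the Boolean cube (Section III-B). We analyze a slight lifting of this set for quadratic polynomials (Section III-C), and then pass to admissible kernels (Sections III-D and III-E).

### A. Observation

Let $\varphi$ be a feature map of $k$.

**Proposition 1:** If $F\ne0$ is orthogonal to $\varphi(z)$ for all $z\in\mathcal Z$, then

$$\|R_{\mathcal Z}\|_2\ge\|F\|^{-2}\sum_i\langle F,\varphi(x_i)\rangle^2. \tag{4}$$

The same holds for any principal submatrix, with the sum restricted accordingly. Moreover, for any coefficients $\Lambda_{iz}$, the Gram matrix of the vectors $r_i=\varphi(x_i)-\sum_z\Lambda_{iz}\varphi(z)$ dominates $R_{\mathcal Z}$ in the semidefinite order.

*Proof:* Let $P$ project onto the orthogonal complement of the landmark features. Then $R_{\mathcal Z}$ is the Gram matrix of the vectors $P\varphi(x_i)=Pr_i$, and $PF=F$. Both claims follow. ∎

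Our samples will have features that satisfy a single approximate linear relation, with about $m$ coefficients equal to $\pm1$. Suppose that its defect has length $s$. Omitting one of these samples puts the whole defect on that sample, at cost $s^2$. Spreading the defect evenly costs only about $s^2/m$. We arrange that the defect can be spread only by landmarks whose coordinates display a large clique.

### B. A Configuration in the Boolean Cube

Let $G$ be a graph with $N$ vertices, and let $3\le r\le N$ be the required clique size. By adding isolated vertices, we may assume that $N$ is large. Put

$$D=2(N+5)^{\lceil1/\varepsilon\rceil},\qquad M=D^2,\qquad \Theta=\binom{r+5}{2}-2 .$$

Define a graph $H$ whose vertex set $I$ has six parts:

$$V(G),\quad\{u_1\},\quad\{u_2\},\quad\{y_+,y_-\},\quad J_1,\quad J_2,\qquad |J_1|=|J_2|=D.$$

Vertices in different parts are adjacent, and the only other edges are those of $G$. The edges between $J_1$ and $J_2$ are *grid edges*. All remaining edges except $u_1u_2$ are *ordinary*. An $r$-clique of $G$, extended by one vertex from each other part, has exactly $\Theta$ ordinary edges.

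Fix $J_0\subset J_1$ with $|J_0|=\Theta-1$. Fix also signs $\chi_a=\pm1$ on $J_1\cup J_2$ that sum to zero on each of $J_1$ and $J_2$. We use the following pairs $(\alpha,\beta)$ of vectors in $\{0,\pm1\}^I$, where $e_a$ denotes a unit vector.

1) The pair $(e_a,\ e_b-e_{u_1})$ for each ordinary edge $ab$ not containing $u_1$. The endpoints are named so that $a\notin\{u_2,y_+\}$, except that $a=y_+$ for the edge $y_+u_2$.

2) The pair $(e_{u_1},\ e_a-e_{y_-})$ for each $a\in I\setminus\{u_1,u_2,y_-\}$.

3) The single pair $(e_{u_1},\ e_{u_2}+e_{y_+}+\sum_{a\in J_0}e_a)$.

4) The single pair $(\sum_{a\in J_1}\chi_ae_a,\ \sum_{b\in J_2}\chi_be_b)$.

The two vectors of each pair have disjoint supports. Index the pairs by $\ell\in\Gamma$, and give each pair a new coordinate $v_\ell$, called its *flag*. Let $o_\ell$ be the indicator of the coordinates where $\alpha_\ell$ or $\beta_\ell$ equals $-1$. The *square* $\ell$ consists of the four points

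$$e_\ell+o_\ell+i\alpha_\ell+j\beta_\ell\in\{0,1\}^{I\cup\Gamma},\qquad i,j\in\{0,1\}.$$

Choose coordinates $a(\ell)$ and $b(\ell)$ at which $\alpha_\ell$ and $\beta_\ell$, respectively, equal $1$. On the square we have $v_{a(\ell)}=i$ and $v_{b(\ell)}=j$.

The configuration $\mathcal B=\{p_1,\dots,p_n\}$ consists of the origin, the points $e_a$ for $a\in I$, the $M$ *grid points* $e_a+e_b$ with $a\in J_1$ and $b\in J_2$, and all the squares. Since $|\Gamma|=O(ND)$,

$$n=M+O(ND),\qquad m:=n-1. \tag{5}$$

Define $c\in\{0,\pm1\}^n$ to be $\chi_a\chi_b$ at the grid point $e_a+e_b$, to be $-(-1)^{i+j}$ on the square of type 4, and to be zero elsewhere. Then $\|c\|^2=M+4$.

A point of the cube is a *witness* if its support meets $V(G)$ in a clique of at least $r$ vertices. No point of $\mathcal B$ is a witness, since each has at most two vertices of $G$ in its support.

A *quadric* is a polynomial $q$ of degree at most two, and $\|q\|$ is the Euclidean norm of its coefficients. Let $\nu(v)$ list the monomials of degree at most two, so that $q(v)=\langle q,\nu(v)\rangle$. Let $[ab]$ be the unit vector belonging to the monomial $v_av_b$. The alternating sum of $\nu$ over square $\ell$, with signs $(-1)^{i+j}$, is

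$$\Delta_\ell=\sum_{a,b}\alpha_{\ell,a}\beta_{\ell,b}\,[ab]. \tag{6}$$

Only edges of $H$ occur in (6).

We write $O^*(x)$ for a quantity of magnitude at most $n^Cx$. The constant $C$ is independent of $G$ and of the parameters $\eta,\rho$ introduced below.

**Proposition 2:** The configuration has the following properties.

i) We have $\sum_ic_i\nu(p_i)=0$. For every $g\in\mathbb R^n$ orthogonal to $c$, some quadric $q$ satisfies $q(p_i)=g_i$ for all $i$ and $\|q\|=O^*(\|g\|)$.

ii) If a cube point $p$ is neither in $\mathcal B$ nor a witness, then some quadric $q$ vanishes on $\mathcal B$ and satisfies $|q(p)|\ge1$ and $\|q\|=O^*(1)$.

iii) Suppose that $G$ has an $r$-clique. There is an index $*$ with $c_*=0$ such that every grid point $p_i$ has a cube point $z_i$ with

$$\nu(z_i)=\nu(p_i)+c_i\,\nu(p_*)+\sum_{j\ne*,\ c_j=0}A_{ij}\,\nu(p_j),\qquad A_{ij}=O^*(1). \tag{7}$$

*Proof:* For $S\subset I$, comparing monomials gives

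$$\nu(1_S)=(1-|S|)\,\nu(0)+\sum_{a\in S}\nu(e_a)+\sum_{\{a,b\}\subset S}[ab]. \tag{8}$$

We also use the following *flag correction*. A function with zero alternating sum on square $\ell$ agrees there with an affine function of $v_{a(\ell)}$ and $v_{b(\ell)}$. Multiplying this affine function by $v_\ell$ gives a quadric that has the same values on the square and vanishes wherever $v_\ell=0$.

i) By (8) and the balance of the signs, the grid points contribute $\sum\chi_a\chi_b[ab]$ to $\sum_i c_i\nu(p_i)$. By (6), the square of type 4 contributes its negative.

To interpolate $g$, first choose the constant, linear and grid-edge coefficients of a quadric $q_0$ to fit the points without a flag. Then choose the other edge coefficients so that $\langle q_0,\Delta_\ell\rangle$ equals the alternating sum of $g$ on each square of types 1–3. This system is triangular. Set the coefficient of $u_1y_-$ to zero. Type 2 then determines the other ordinary edges at $u_1$, type 1 determines the remaining ordinary edges, and type 3 determines $u_1u_2$.

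The corresponding equation for type 4 holds because $c$ annihilates both $g$ and the values of $q_0$. Flag corrections complete the interpolation. Each of these finitely many stages increases the coefficients by at most a polynomial factor.

ii) If two flags $v_\ell,v_{\ell'}$ of $p$ equal one, take $q=v_\ell v_{\ell'}$. If exactly one flag $v_\ell$ equals one, consider the quadrics

$$v_\ell\big(v_a-o_{\ell,a}-v_{a(\ell)}\alpha_{\ell,a}-v_{b(\ell)}\beta_{\ell,a}\big),\qquad a\in I.$$

They vanish on $\mathcal B$. Since $p$ is not on square $\ell$, one of them is a nonzero integer at $p$.

It remains to treat $p=1_S$ with $S\subset I$. If $S$ contains nonadjacent vertices $a,b$, put $q_0=v_av_b$. If $S$ is a clique of $H$, put

$$q_0=\sum_{ab\text{ ordinary}}v_av_b-\Theta\,v_{u_1}v_{u_2}.$$

In both cases $q_0$ vanishes at the points of $\mathcal B$ without a flag and annihilates every $\Delta_\ell$. Flag corrections therefore make it vanish on $\mathcal B$ without changing its value at $p$.

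That value is an integer, and it equals $1$ in the first case. In the second case $|S|\le r+4$, because $p$ is not a witness. Hence $S$ has fewer than $\Theta$ edges, and $q_0(p)=0$ would force all of them to be grid edges. Then $|S|\le1$ or $S$ is a grid edge, contrary to $p\notin\mathcal B$.

iii) Let $p_i=e_a+e_b$. Form $S$ from an $r$-clique of $G$, the vertices $u_1,u_2,a,b$, and the vertex $y_\pm$ whose sign is $c_i$. Put $z_i=1_S$. By (8), $\nu(z_i)-\nu(p_i)$ is a combination of $\nu(0)$ and the vectors $\nu(e_{a'})$, plus

$$w_S=[u_1u_2]+\sum_{e\subset S\text{ ordinary}}[e].$$

Every ordinary $[e]$ equals $[u_1y_-]$ plus at most two vectors $\Delta_\ell$ of types 1 and 2. Both $w_S$ and the vector $\Delta_\ell$ of type 3 consist of $[u_1u_2]$ and $\Theta$ ordinary edges. Hence $w_S$ is a combination of vectors $\Delta_\ell$ of types 1–3, with coefficients $O(\Theta)$.

Now let $\pi=v_{y_+}(v_{u_1}+v_{u_2})-v_{u_1}v_{u_2}$. It annihilates every $\Delta_\ell$ except $[u_1y_+]-[u_1y_-]$, on which it equals $1$. The coefficient of this exceptional vector in $w_S$ is therefore $\langle\pi,w_S\rangle=c_i$. Taking $p_*$ to be the corner $(1,1)$ of its square gives (7). ∎

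### C. Approximation Error for Quadratic Polynomials

We next give the relation $c$ a small defect. Choose $a_1,a_2\in J_1$ and $b_1,b_2\in J_2$ with sign $+1$, and $b_3,b_4\in J_2$ with sign $-1$. Define $s\in\mathbb R^n$ to be $(-1)^{j+l}$ at the eight grid points $e_{a_j}+e_{b_l}$, and zero elsewhere. For a small $\eta>0$, append two coordinates $\tau_1,\tau_2$ by setting

$$\hat p_i=(p_i,\ \eta s_i,\ \eta c_is_i).$$

From now on, quadrics and $\nu$ include these coordinates.

The vectors $(s_i)$ and $(c_is_i)$ annihilate affine functions of $v$, since each is a signed sum of two $2\times2$ checkerboards. Also $\sum c_is_i^2=0$ and $\sum c_i^2s_i^2=8$. Together with Proposition 2 i), this gives

$$\sum_ic_i\,\nu(\hat p_i)=\sigma\,[\tau_1\tau_2],\qquad\sigma=8\eta^2. \tag{9}$$

**Proposition 3:** If $G$ has an $r$-clique, there are a set $\mathcal Y$ of $m$ points of norm $O^*(1)$, coefficients $\Lambda_{iz}=O^*(1)$, and numbers $h_i$ such that

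$$\nu(\hat p_i)=\sum_{z\in\mathcal Y}\Lambda_{iz}\,\nu(z)+h_i[\tau_1\tau_2],\qquad\sum_ih_i^2\le\frac{\sigma^2}{M-9}. \tag{10}$$

*Proof:* Start from the points $\hat p_i$ and delete $\hat p_*$. Replace each of the $M'=M-8$ grid points with $s_i=0$ by $(z_i,0,0)$. This defines $\mathcal Y$.

For these indices, all points in (7) have $\tau=0$, so (7) remains true after lifting. Modulo the span of $\nu(\mathcal Y)$, it reads $\nu(\hat p_i)\equiv-c_i\nu(\hat p_*)$. Substitution in (9) gives $\sigma[\tau_1\tau_2]\equiv-M'\nu(\hat p_*)$.

We may therefore take $h_*=-\sigma/M'$, $h_i=c_i\sigma/M'$ at the replaced points, and $h_i=0$ elsewhere. The coefficients used are $O^*(1)$, and $\sum h_i^2=\sigma^2(M'+1)/M'^2\le\sigma^2/(M'-1)$. ∎

The converse is the main step. It applies to arbitrary real points, however distant or close together they are.

**Proposition 4:** Let $\theta=n^{-C_0}$ with a fixed integer $C_0\ge1$, and let $\eta=n^{-C_1}$ with a sufficiently large constant integer $C_1$. Let $\mathcal Y$ have at most $m$ points, none within distance $1/4$ of a point $(p,0,0)$ with $p$ a witness. Then some quadric $q$ vanishes on $\mathcal Y$ and satisfies

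$$\sum_iq(\hat p_i)^2\ge(1-\theta)^2\sigma^2,\qquad\text{with}\quad\|q\|\le\theta\quad\text{or}\quad\|q-\tau_1\tau_2\|\le\theta. \tag{11}$$

If $|\mathcal Y|<m$, one can take $\|q\|\le\theta$.

*Proof:* Let $\mathcal I$ be the space of quadrics vanishing on $\mathcal Y$, and write $\mathcal Aq=(q(\hat p_i))_i$. If some $q\in\mathcal I$ has $\|\mathcal Aq\|>(\sigma/\theta)\|q\|$, we rescale it to norm $\theta$ and are done. Assume therefore that

$$\|\mathcal Aq\|\le(\sigma/\theta)\|q\|\qquad\text{for all }q\in\mathcal I. \tag{12}$$

*Step 1: Equations of the samples nearly hold on $\mathcal Y$.* Let $\mathcal N=\{q:\mathcal Aq\in\mathbb Rc\}$. By Proposition 2 i), this space has codimension $m$. Any quadric $q$ can be moved into $\mathcal N$ by subtracting an interpolant of the component of $\mathcal Aq$ orthogonal to $c$. By (12), every unit vector of $\mathcal I$ is thus within $O^*(\eta^2)$ of $\mathcal N$.

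For large $C_1$, the orthogonal projection $\mathcal I\to\mathcal N$ is consequently injective. Since $\mathcal I$ has codimension at most $|\mathcal Y|\le m$, we get $|\mathcal Y|=m$ and $\dim\mathcal I=\dim\mathcal N$. This proves the last assertion of the proposition.

The projection and its adjoint have the same singular values. Hence every $q\in\mathcal N$ has a partner $\tilde q\in\mathcal I$ with $\|q-\tilde q\|=O^*(\eta^2)\|q\|$. For $q\in\mathcal N$ and $z,z'\in\mathcal Y$, it follows that

$$|q(z)|=O^*(\eta^2)\,\|q\|\,(1+\|z\|^2), \tag{13}$$

$$|q(z)-q(z')|=O^*(\eta^2)\,\|q\|\,\|\nu(z)-\nu(z')\|. \tag{14}$$

The space $\mathcal N$ contains every $v_a^2-v_a$, for $a\in I\cup\Gamma$. By interpolation, it also contains quadrics

$$\tau_j-g_j(v),\qquad\tau_j\tau_l-g_{jl}(v),\qquad j,l\in\{1,2\},$$

with $\|g_j\|=O^*(\eta)$ and $\|g_{jl}\|=O^*(\eta^2)$. By (9), the values of $\tau_j$ are orthogonal to $c$, so we may take $\tau_j-g_j(v)$ to vanish at every $\hat p_i$.

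*Step 2: Every point of $\mathcal Y$ is near a sample.* Let $z=(v,\tau)\in\mathcal Y$. Apply (13) to the sum of all $v_a^2-v_a$ and both $\tau_j^2-g_{jj}$. This gives

$$\|z\|^2\le|I\cup\Gamma|^{1/2}\,\|z\|+O^*(\eta^2)(1+\|z\|^2),$$

so $\|z\|=O^*(1)$. Applying (13) to each $v_a^2-v_a$ now places $v$ within $O^*(\eta^2)$ of a cube point $p$. Applying it to $\tau_j-g_j$ gives $\tau_j=g_j(p)+O^*(\eta^2)=O^*(\eta)$.

Thus $z$ is within $1/4$ of $(p,0,0)$, so $p$ is not a witness. If $p\notin\mathcal B$, the quadric of Proposition 2 ii) belongs to $\mathcal N$ and contradicts (13). Hence $p=p_i$ for some $i$, and

$$\|z-\hat p_i\|=O^*(\eta^2). \tag{15}$$

*Step 3: No two points are near the same sample.* Suppose that $z\ne z'$ both satisfy (15) for the same $i$. Both have norm $O^*(1)$, so $\|\nu(z)-\nu(z')\|=O^*(\|z-z'\|)$. Applying (14) to $v_a^2-v_a$ gives

$$|v_a-v_a'|\,|v_a+v_a'-1|=O^*(\eta^2)\|z-z'\|,$$

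and the second factor on the left is at least $1/2$. Applying (14) to $\tau_j-g_j$ gives $|\tau_j-\tau_j'|=O^*(\eta)\|z-z'\|$. Together these yield $\|z-z'\|=O^*(\eta)\|z-z'\|$, which is impossible for large $C_1$. Since $|\mathcal Y|=n-1$, exactly one index $i_0$ has no nearby point of $\mathcal Y$.

*Step 4: The defect falls on the omitted sample.* Let $q\in\mathcal I$ be the partner of $\tau_1\tau_2-g_{12}$. Then $\|q-\tau_1\tau_2\|=O^*(\eta^2)$.

For $i\ne i_0$, the gradient of $q$ is $O^*(\eta)$ on the segment from $\hat p_i$ to its nearby point of $\mathcal Y$, where $q$ vanishes. By (15), $q(\hat p_i)=O^*(\eta^3)$. On the other hand, (9) gives $\sum_ic_iq(\hat p_i)=\sigma(1+O^*(\eta^2))$. Since all $|c_i|\le1$,

$$|q(\hat p_{i_0})|\ge\sigma-O^*(\eta^3).$$

For large $C_1$, this proves (11). ∎

### D. Quadratic Structure of Admissible Kernels

Proposition 3 calls for a local expansion of the feature map. Proposition 4 calls for an identity that holds on all of $\mathbb R^d$, because the landmarks are unrestricted. The next result supplies both with matching constants.

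**Proposition 5:** Every admissible kernel has a feature map $\varphi$ and positive constants $\omega,C,\delta$, independent of the dimension, with the following properties.

i) There is a feature-valued polynomial $T$ of degree at most two such that $\|\varphi(x)-T(x)\|\le C\|x\|^{2+\delta}$ for $\|x\|\le1$. In $T$, the coefficient of each product of two distinct coordinates has norm $\omega$.

ii) There are a function $w$, with $w(x)\ge1-C\|x\|^\delta$ for $\|x\|\le1$, and a linear map $Q\mapsto F_Q$ on homogeneous quadratic forms such that

$$\langle F_Q,\varphi(x)\rangle=Q(x)w(x)\qquad\text{for all }x\in\mathbb R^d. \tag{16}$$

Moreover, $\|F_Q\|\le\sqrt2\,\|Q\|/\omega$, and $\|F_Q\|=1/\omega$ when $Q$ is a product of two distinct coordinates.

*Proof:* Write $Q(x)=\langle B,x\otimes x\rangle$ with $B$ symmetric. Then $\|B\|_F\le\|Q\|$, and $\|B\|_F^2=1/2$ for a product of two distinct coordinates. It is enough to obtain $\|F_Q\|=\sqrt2\,\|B\|_F/\omega$.

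A polynomial kernel has the feature map $\bigoplus_{j\le p}\sqrt{b_j}\,x^{\otimes j}$ with $b_j=\binom pj\gamma^{p-j}$. Let $T$ consist of the terms with $j\le2$, and let $F_Q=B/\sqrt{b_2}$ in the second tensor power. The claims hold with $w=1$, $\delta=1$ and $\omega^2=2b_2$.

For (3), put

$$\Phi(x)=e^{-\|x\|^2}\bigoplus_{j\ge0}\sqrt{2^j/j!}\;x^{\otimes j},\qquad T_0(x)=(1-\|x\|^2)\oplus\sqrt2\,x\oplus\sqrt2\,x^{\otimes2}.$$

Then $\|\Phi(x)-T_0(x)\|$ is at most an absolute constant times $\min(\|x\|^3,\|x\|^2)\le\|x\|^{2+\delta}$. Define $\varphi(x)$ and $T(x)$ as the vector-valued functions $\xi\mapsto\Phi(\sqrt\xi x)$ and $\xi\mapsto T_0(\sqrt\xi x)$ in $L^2(\mu)$. The moment condition gives i), with $\omega^2=4\mu_2$ and $\mu_2=\int\xi^2d\mu$.

Let $F_Q(\xi)=\xi B/(\sqrt2\mu_2)$ in the second tensor power. Its squared norm is $\|B\|_F^2/(2\mu_2)$, as required. Identity (16) holds with

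$$w(x)=\mu_2^{-1}\int\xi^2e^{-\xi\|x\|^2}d\mu(\xi).$$

The bound on $w$ follows from $1-e^{-y}\le y^\delta$. ∎

### E. Approximation Error of the Kernel Matrix

The samples are

$$x_i=\rho\,(1,\hat p_i),\qquad\rho=n^{-C_2},$$

where the constant integer $C_2$ is chosen after $C_1$. They can be computed in polynomial time, and their coordinates have $O(\log n)$ bits. Put

$$\mathcal E_0=(\omega\sigma\rho^2)^2 .$$

We say that a landmark $(z_0,z)$ *reveals a clique* if $z_0\ne0$ and $z/z_0$ is within $1/4$ of $(p,0,0)$ for a witness $p$. Rounding such a landmark recovers a clique of $G$ with at least $r$ vertices.

**Proposition 6:** For sufficiently large $C_2$, the following hold.

i) If $G$ has an $r$-clique, then some $m$ landmarks satisfy $\|R_{\mathcal Z}\|_*\le(1+\theta)\mathcal E_0/(M-9)$.

ii) If $|\mathcal Z|\le m$ and no landmark reveals a clique, then $\|R_{\mathcal Z}\|_2\ge(1-O(\theta))\mathcal E_0$.

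iii) For every $G$, we have $(1-O(\theta))\mathcal E_0/n\le\lambda\le(1+\theta)\mathcal E_0/(M+4)$.

*Proof:* i) Use the landmarks $\rho(1,z)$, for $z\in\mathcal Y$, and the coefficients of Proposition 3. The map $z\mapsto T(\rho(1,z))$ has degree at most two. Its $\tau_1\tau_2$ coefficient is $\rho^2\psi$, where $\|\psi\|=\omega$. By (10) and Proposition 5 i), the vectors in Proposition 1 are

$$r_i=h_i\rho^2\psi+O^*(\rho^{2+\delta}).$$

For large $C_2$, we get $\sum\|r_i\|^2\le(1+\theta)\mathcal E_0/(M-9)$.

ii) Suppose first that every landmark has $z_0\ne0$. Apply Proposition 4 to the points $z/z_0$, and homogenize the resulting quadric. This gives a quadratic form $Q$ that vanishes on $\mathcal Z$ and satisfies

$$\sum_iQ(x_i)^2\ge(1-\theta)^2\sigma^2\rho^4,\qquad\text{with}\quad\|Q\|\le\theta\quad\text{or}\quad\|Q-\tau_1\tau_2\|\le\theta. \tag{17}$$

If some landmarks have $z_0=0$, replace that coordinate by $1/j$. For large $j$ the new landmarks reveal no clique, because $jz$ is zero or tends to infinity. The resulting forms are bounded, and a subsequential limit vanishes on $\mathcal Z$ and satisfies (17). If $|\mathcal Z|<m$, we obtain $\|Q\|\le\theta$ in either case.

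By (16), $F_Q$ is orthogonal to all landmark features. Both alternatives in (17) give $\|F_Q\|\le(1+\sqrt2\theta)/\omega$. For large $C_2$, we also have $w(x_i)\ge1-\theta$. The claim follows from (4).

iii) By (9), $\sum c_i\varphi(x_i)=\sigma\rho^2\psi+O^*(\rho^{2+\delta})$. The Rayleigh quotient of $c$ gives the upper bound.

For the lower bound, take all samples except $x_i$ as landmarks. None reveals a clique. By ii), the squared distance from $\varphi(x_i)$ to the span of the other features is at least $(1-O(\theta))\mathcal E_0$. Thus $K$ is invertible, and this squared distance equals $1/(K^{-1})_{ii}$. Now use $\lambda\ge1/\operatorname{tr}K^{-1}$. ∎

*Proof of Theorem 1:* Take $\theta=1/n$. By Proposition 6 iii), $\lambda\ge m^{-O(1)}$. By (5) and the choice of $D$, we have $m=(1+o(1))D^2$ and $N\le m^{\varepsilon/2}$.

If $G$ has an $r$-clique, parts i) and iii) give landmarks with

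$$\frac{\|R_{\mathcal Z}\|_*}{\lambda}\le(1+O(1/n))\frac n{M-9}=1+O(m^{-1/2+\varepsilon/2}).$$

If no landmark reveals a clique, parts ii) and iii) give

$$\frac{\|R_{\mathcal Z}\|_2}{\lambda}\ge(1-O(1/n))(M+4)=m-O(m^{1/2+\varepsilon/2}). \tag{18}$$

When $G$ has no $r$-clique, (18) applies to every set of at most $m$ landmarks. This proves the gap for large $N$.

Finally, suppose that an algorithm achieves the factor $m-m^{1/2+\varepsilon}$ under promise a). If $G$ has an $r$-clique, the error of its output is at most $(m-m^{1/2+\varepsilon}+O(m^{1/2+\varepsilon/2}))\lambda$, which is below the bound in (18). One of its landmarks therefore reveals a clique. Rounding and checking the returned landmarks would decide CLIQUE in polynomial time. ∎

## IV. Extensions

### A. Additional Landmarks

One additional landmark removes the error of the instance above. To prove Theorem 2, we use many distant copies and show that they cannot share landmarks.

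*Proof of Theorem 2:* Let $k(x,y)=\exp(-\|x-y\|^2/\gamma)$. Use the construction of Section III with its parameter $\varepsilon$ set to $1/4$. Write $n$ for its number of samples, $\lambda$ for its smallest eigenvalue, and $m_0=n-1$. Set

$$t=\lceil m_0^{\kappa/(1-\kappa)}\rceil,\qquad m=2tm_0,\qquad L=(tn)^2,$$

so that $t=\Theta(m^\kappa)$. Choose $C_0$ so that $\theta\le1/(2tn)$. Proposition 6 iii) gives $\mathcal E_0=(1+o(1))m_0\lambda$.

Take $2t$ translates of the sample set, with centers spaced $3L$ apart on a coordinate axis. The samples of each copy, and the landmarks of Proposition 6 i), lie within distance one of its center. Kernel values between different copies are thus at most $e^{-L^2/\gamma}$, which is smaller than every inverse polynomial in $n$.

Let $p=1,2,\infty$ correspond to the trace, Frobenius and spectral norms. By Weyl's inequality, the $2t$ smallest eigenvalues of the full matrix are $(1+o(1))\lambda$. Hence

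$$\|K-K_m\|=(1+o(1))(2t)^{1/p}\lambda. \tag{19}$$

Suppose that $G$ has an $r$-clique, and use Proposition 6 i) in each copy. The Gram matrix of the vectors $r_i$ has diagonal blocks of trace at most $(1+o(1))\lambda$. Its other entries are negligible, since the coefficients $\Lambda_{iz}$ are polynomially bounded. Proposition 1 and (19) give a).

Now suppose that $G$ has no $r$-clique, and let $|\mathcal Z|\le m+t\le2tn$. Call a landmark *local* to a copy if it is within $L$ of the center. Each landmark is local to at most one copy.

Consider a copy with at most $m_0$ local landmarks, and move its center to the origin. Let $Q$ be the form (17) for these landmarks, and put

$$f(x)=e^{-\|x\|^2/\gamma}\,Q(x)\prod_{z\in\mathcal Z,\ \|z\|>L}\Big(1-\frac{z^\top x}{\|z\|^2}\Big).$$

This function vanishes on all of $\mathcal Z$. On the samples of the copy, the product is at least $(1-1/L)^{2tn}=1-o(1)$.

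In the Gaussian reproducing kernel Hilbert space [21], a polynomial $P=\sum_\alpha P_\alpha x^\alpha$ satisfies

$$\big\|Pe^{-\|x\|^2/\gamma}\big\|^2=\sum_\alpha\alpha!\,(\gamma/2)^{|\alpha|}P_\alpha^2 .$$

For $P=Q$ this is $\|F_Q\|^2$. The norm is rotation invariant, so multiplying $P$ by a unit linear form increases it by a factor of at most $\sqrt{\gamma(\deg P+1)/2}$. Therefore

$$\|f\|\le\Big(1+\frac{\sqrt{\gamma(tn+1)}}{L}\Big)^{2tn}\|F_Q\|=(1+o(1))\|F_Q\|.$$

By (4), the diagonal block of $R_{\mathcal Z}$ for this copy has spectral norm at least $(1-o(1))\mathcal E_0$. If the copy has fewer than $m_0$ local landmarks, we may take $\|Q\|\le\theta$. The bound then improves to $(1-o(1))\mathcal E_0/(2\theta^2)\ge t\mathcal E_0$.

If no copy has fewer than $m_0$ local landmarks, then at most $t$ copies have more, so at least $t$ have exactly $m_0$. Deleting the off-diagonal blocks does not increase any of the three norms. In both cases,

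$$\|R_{\mathcal Z}\|\ge(1-o(1))\,t^{1/p}\,\mathcal E_0 .$$

Dividing by (19) gives a ratio of at least $(1-o(1))m_0/2=(1-o(1))m/(4t)$. ∎

### B. GP Regression

In variational GP regression [5], the landmarks are called inducing points. Given labels $y$ and noise variance $\varsigma$, they are chosen to maximize

$$\mathcal L(\mathcal Z)=\log\mathcal N\big(y\mid0,\ K-R_{\mathcal Z}+\varsigma I\big)-\frac{\operatorname{tr}R_{\mathcal Z}}{2\varsigma}.$$

The difference $\mathrm{KL}(\mathcal Z)=\log\mathcal N(y\mid0,K+\varsigma I)-\mathcal L(\mathcal Z)$ is the Kullback–Leibler divergence of the approximate posterior from the exact one.

**Proposition 7:** Fix an admissible kernel. Given the samples, $m$ and $\varsigma$, and with all labels zero, it is NP-hard to distinguish whether some $m$ inducing points have $\mathrm{KL}\le m^{-1/2}$ or all sets of $m$ inducing points have $\mathrm{KL}\ge m^{1/2}/5$.

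*Proof:* For $y=0$,

$$2\,\mathrm{KL}=\frac{\operatorname{tr}R_{\mathcal Z}}\varsigma-\log\frac{\det(K+\varsigma I)}{\det(K-R_{\mathcal Z}+\varsigma I)}.$$

Since $0\preceq R_{\mathcal Z}\preceq K$, the logarithm lies between $0$ and $\log\det(I+R_{\mathcal Z}/\varsigma)$. With $x=\|R_{\mathcal Z}\|_2/\varsigma$, this gives

$$x-\log(1+x)\le2\,\mathrm{KL}\le\|R_{\mathcal Z}\|_*/\varsigma .$$

Use the samples of Theorem 1 and a rational $\varsigma$ between $\mathcal E_0/\sqrt m$ and $2\mathcal E_0/\sqrt m$. If $G$ has an $r$-clique, Proposition 6 i) gives $\mathrm{KL}\le(1+o(1))/(2\sqrt m)$. Otherwise Proposition 6 ii) gives $x\ge(1-o(1))\sqrt m/2$, and so $\mathrm{KL}\ge(1-o(1))\sqrt m/4$. ∎

## V. Conclusion

For admissible kernels in unrestricted dimension, landmarks that essentially reproduce the best rank-$m$ approximation can exist and yet be NP-hard to find, even within a factor close to $m$. In the trace norm, volume sampling therefore has the asymptotically best worst-case guarantee among polynomial-time placement rules, unless P = NP. This limits every efficient refinement of the clustered Nyström method that keeps the form (1), whatever criterion it uses to place its landmarks.

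These are worst-case results. The instances of Theorem 1 have dimension $O(m^{1/2+\varepsilon})$, a diameter much smaller than the kernel's length scale, and inverse-polynomial errors. They do not contradict the good behavior of cluster centers on typical data.

Three questions remain open. We do not know whether a polynomial gap persists in fixed dimension. In the Frobenius and spectral norms, the true threshold may exceed $m$. Finally, $(1+\delta)m$ landmarks give a constant factor in the trace norm by (2), and our results do not settle what they can achieve efficiently in the other two norms.

## References

[1] K. Zhang and J. T. Kwok, "Clustered Nyström method for large scale manifold learning and dimension reduction," *IEEE Trans. Neural Netw.*, vol. 21, no. 10, 2010.

[2] C. K. I. Williams and M. Seeger, "Using the Nyström method to speed up kernel machines," in *Advances in Neural Information Processing Systems 13*, 2001.

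[3] S. Kumar, M. Mohri, and A. Talwalkar, "Sampling methods for the Nyström method," *J. Mach. Learn. Res.*, vol. 13, 2012.

[4] E. Snelson and Z. Ghahramani, "Sparse Gaussian processes using pseudo-inputs," in *Advances in Neural Information Processing Systems 18*, 2006.

[5] M. K. Titsias, "Variational learning of inducing variables in sparse Gaussian processes," in *Proc. Int. Conf. Artif. Intell. Statist.*, 2009.

[6] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang, "Matrix approximation and projective clustering via volume sampling," *Theory Comput.*, vol. 2, 2006.

[7] V. Guruswami and A. K. Sinop, "Optimal column-based low-rank matrix reconstruction," in *Proc. ACM–SIAM Symp. Discrete Algorithms*, 2012.

[8] T. Kanungo, D. M. Mount, N. S. Netanyahu, C. D. Piatko, R. Silverman, and A. Y. Wu, "A local search approximation algorithm for k-means clustering," *Comput. Geom.*, vol. 28, 2004.

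[9] D. Oglic and T. Gärtner, "Nyström method with kernel k-means++ samples as landmarks," in *Proc. Int. Conf. Mach. Learn.*, 2017.

[10] J. Schreiber, "Spectral landmarks: Alignment of landmark kernel translates with the leading eigenfunctions of a kernel operator," arXiv:2611.20336, 2026.

[11] M. Dereziński, R. Khanna, and M. W. Mahoney, "Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method," in *Advances in Neural Information Processing Systems 33*, 2020.

[12] Y. Chen, E. N. Epperly, J. A. Tropp, and R. J. Webber, "Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations," arXiv:2207.06503, 2022.

[13] A. Çivril, "Column subset selection problem is UG-hard," *J. Comput. Syst. Sci.*, vol. 80, 2014.

[14] Y. Shitov, "Column subset selection is NP-complete," *Linear Algebra Appl.*, vol. 610, 2021.

[15] J. Håstad, "Tensor rank is NP-complete," *J. Algorithms*, vol. 11, 1990.

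[16] C. J. Hillar and L.-H. Lim, "Most tensor problems are NP-hard," *J. ACM*, vol. 60, 2013.

[17] V. de Silva and L.-H. Lim, "Tensor rank and the ill-posedness of the best low-rank approximation problem," *SIAM J. Matrix Anal. Appl.*, vol. 30, 2008.

[18] T. A. Driscoll and B. Fornberg, "Interpolation in the limit of increasingly flat radial basis functions," *Comput. Math. Appl.*, vol. 43, 2002.

[19] S. Barthelmé and K. Usevich, "Spectral properties of kernel matrices in the flat limit," *SIAM J. Matrix Anal. Appl.*, vol. 42, 2021.

[20] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*. New York: Plenum, 1972.

[21] I. Steinwart, D. Hush, and C. Scovel, "An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[22] Z. Nie and A. Y. Wang, "Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry," *J. Combin. Theory Ser. A*, vol. 134, 2015.
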